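\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{A counting proof of the Tsunoda--Fujiwara bound on the trapping redundancy of binary linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The collective $(a,b)$-trapping redundancy of a binary linear code is the least number of rows in a parity-check matrix under which every nonzero error of weight at most $a$ has a syndrome of weight at least $b$.
Tsunoda and Fujiwara bounded this quantity for all $a$ below the minimum distance.
Their proof samples dual codewords at random and draws on Delsarte's theorem on orthogonal arrays and on the rank distribution of random matrices.
We give a short, self-contained proof that needs neither.
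It multiplies one fixed parity-check matrix by a nonzero element of a finite field and then repeats some rows.
Since the rank never changes, the resulting bound has a simpler form.
It is never larger than the original bound and is sometimes smaller.
\end{abstract}

\section{Introduction}\label{sec:intro}
A binary $[n,k,d]$ \textit{linear code} $\mathcal{C}$ is a $k$-dimensional subspace of $\mathbb{F}_2^n$ whose nonzero vectors have weight at least $d$.
Any binary matrix with kernel $\mathcal{C}$ is a \textit{parity-check matrix} for $\mathcal{C}$, and its rows are allowed to be dependent or repeated.
One code therefore has many parity-check matrices, and an iterative decoder may perform very differently on two of them.

A well-known cause of this difference is an error of low weight that violates only a few checks \cite{Richardson}.
A set of $u$ columns of a binary matrix forms a $(u,v)$-\textit{trapping set} if exactly $v$ rows have odd weight on these columns.
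Extra rows can eliminate small trapping sets, but they also make decoding more costly.
To measure how many rows are needed, Laendner, Hehn, Milenkovic, and Huber \cite{LHMH} introduced the \textit{trapping redundancy} of a code and studied it through matrices whose rows are independent random dual codewords.

Working with the same random matrices, Tsunoda and Fujiwara \cite{TF} obtained an upper bound that covers trapping sets of every size below $d$.
A matrix sampled in this way can have two defects: it may contain small trapping sets, and its rank may be too low for it to define $\mathcal{C}$.
Their proof computes the expected cost of repairing each defect, the first through Delsarte's theorem \cite{Delsarte} and the second through the rank distribution of random binary matrices \cite{FA}.
We know of no other proof of their bound.

This paper proves the bound, in its full range, by an argument in which the second defect never arises.
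We fix one parity-check matrix, read its columns as elements of a finite field, and multiply them all by the same scalar $\alpha$.
A nonzero $\alpha$ preserves the code, and as $\alpha$ varies, each nonzero syndrome runs through the whole field.
The first fact removes the rank computation, and the second replaces Delsarte's theorem.

Section \ref{sec:pre} states the bound and credits the ideas we borrow.
The proof occupies Section \ref{sec:main}, and Section \ref{sec:conclusion} comments on its scope.

\section{Preliminaries}\label{sec:pre}
The \textit{collective $(a,b)$-trapping redundancy} $\overline{T}_{a,b}(\mathcal{C})$ is the least number of rows in a parity-check matrix $H$ for $\mathcal{C}$ having no $(u,v)$-trapping set with $1\leq u\leq a$ and $0\leq v<b$.
Write $\wt$ for the Hamming weight and put
\[
E=\{\boldsymbol{e}\in\mathbb{F}_2^n \mid 1\leq\wt(\boldsymbol{e})\leq a\}.
\]
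The condition on $H$ then reads $\wt(H\boldsymbol{e}^T)\geq b$ for all $\boldsymbol{e}\in E$.

The Gaussian binomial coefficient is
\[
{s\brack r}_2=\prod_{i=0}^{r-1}\frac{2^{s-i}-1}{2^{i+1}-1}
\]
for $0\leq r\leq s$, and is $0$ for other $r$.
For an integer $t\geq0$, let
\begin{align*}
S_t&=2^{-t}\sum_{u=1}^{a}\binom{n}{u}\sum_{i=0}^{b}i\binom{t}{b-i},\\
R_t&=2^{-t(n-k)}\sum_{r=0}^{n-k}(n-k-r){n-k\brack r}_2\prod_{i=0}^{r-1}(2^t-2^i).
\end{align*}
In this notation, the main result of \cite{TF} is as follows.

\begin{theorem}[Tsunoda and Fujiwara]\label{th:TF}
For every binary $[n,k,d]$ linear code $\mathcal{C}$ and all integers $1\leq a\leq d-1$ and $b\geq0$,
\[
\overline{T}_{a,b}(\mathcal{C})\leq\min_{t\in\mathbb{N}}\left\{t+\lfloor S_t+R_t\rfloor\right\}.
\]
\end{theorem}

From the original proof we keep the idea of spending one extra row for each missing unit of syndrome weight.
This is an instance of the alteration method \cite{AS}; see \cite{HSV} for related arguments on stopping sets.
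Averaging over a field multiplier is the classical device behind the Wozencraft ensemble \cite{Massey}.
The benefit of changing the checks without adding to their number is also known in quantum error correction \cite{Fujiwara}, where Ashikhmin, Lai, and Brun \cite{ALB} average over stabilizer codes together with their choices of generators.
No result of these works is assumed below.

\section{Bounds by counting}\label{sec:main}
We first prove a bound that has no term $R_t$, and then check that it is at least as strong as Theorem \ref{th:TF}.

\begin{theorem}\label{th:main}
For every binary $[n,k,d]$ linear code $\mathcal{C}$ and all integers $1\leq a\leq d-1$, $b\geq0$, and $t\geq0$,
\[
\overline{T}_{a,b}(\mathcal{C})\leq\max\{t,n-k\}+\lfloor S_t\rfloor.
\]
\end{theorem}

\begin{IEEEproof}
Put $m=\max\{t,n-k\}$ and fix an $m\times n$ parity-check matrix $H$ for $\mathcal{C}$, padding with zero rows if necessary.
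Identify the vector space $\mathbb{F}_2^m$ with the field $\mathbb{F}_{2^m}$, and let $\alpha H$ be the binary matrix obtained by multiplying each column of $H$ by $\alpha\in\mathbb{F}_{2^m}$.
The syndrome of $\boldsymbol{e}$ under $\alpha H$ is the field product $\alpha\cdot H\boldsymbol{e}^T$, so $\alpha H$ is a parity-check matrix for $\mathcal{C}$ whenever $\alpha\neq0$.

For $\boldsymbol{y}\in\mathbb{F}_2^m$, let $f(\boldsymbol{y})=\max\{0,\,b-\wt(y_1,\dots,y_t)\}$, and put
\[
F(\alpha)=\sum_{\boldsymbol{e}\in E}f(\alpha H\boldsymbol{e}^T).
\]
Since $a<d$, each $\boldsymbol{e}\in E$ has $H\boldsymbol{e}^T\neq\boldsymbol{0}$, so $\alpha H\boldsymbol{e}^T$ runs once through the field as $\alpha$ does.
For $1\leq i\leq b$, the function $f$ takes the value $i$ on a fraction $2^{-t}\binom{t}{b-i}$ of all vectors.
Hence the average of $F$ is
\[
|E|\cdot2^{-t}\sum_{i=0}^{b}i\binom{t}{b-i}=S_t.
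\]
As $F$ is largest at $0$, it attains its minimum at some $\alpha\neq0$, and for this $\alpha$ we have $F(\alpha)\leq\lfloor S_t\rfloor$.

For each $\boldsymbol{e}\in E$, some row of $\alpha H$ has inner product $1$ with $\boldsymbol{e}$, because $\alpha H\boldsymbol{e}^T\neq\boldsymbol{0}$.
Append $f(\alpha H\boldsymbol{e}^T)$ copies of that row.
The result is a parity-check matrix for $\mathcal{C}$ with $m+F(\alpha)$ rows in which every $\boldsymbol{e}\in E$ has a syndrome of weight at least $b$.
\end{IEEEproof}

All that remains is to compare two formulas.
We use a classical form of the $q$-binomial theorem (see, e.g., \cite{GR}): with $P_r(x)=\prod_{i=0}^{r-1}(x-2^i)$,
\begin{equation}\label{eq:binomial}
x^s=\sum_{r=0}^{s}{s\brack r}_2P_r(x).
\end{equation}
It follows by induction on $s$ from $xP_r=P_{r+1}+2^rP_r$ and Pascal's rule ${s+1\brack r}_2={s\brack r-1}_2+2^r{s\brack r}_2$.
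(For $1\leq r\leq s$, cancelling common factors reduces this rule to $2^{s+1}-1=(2^r-1)+2^r(2^{s+1-r}-1)$.)

\begin{IEEEproof}[Proof of Theorem \ref{th:TF}]
Fix $t$ and write $R_t=\sum_{r=0}^{n-k}(n-k-r)c_r$, where $c_r=2^{-t(n-k)}{n-k\brack r}_2P_r(2^t)$.
The $c_r$ are nonnegative, vanish for $r>t$, and sum to $1$ by (\ref{eq:binomial}).
Thus $R_t\geq\max\{0,n-k-t\}$, and Theorem \ref{th:main} gives
\[
t+\lfloor S_t+R_t\rfloor\geq\max\{t,n-k\}+\lfloor S_t\rfloor\geq\overline{T}_{a,b}(\mathcal{C}),
\]
as required.
\end{IEEEproof}

Every parity-check matrix has at least $n-k$ rows, so the choice $t=n-k$ in Theorem \ref{th:main} yields the following.

\begin{corollary}\label{cor}
For a binary $[n,k,d]$ linear code $\mathcal{C}$ and integers $1\leq a\leq d-1$ and $b\geq0$, if $S_{n-k}<1$, then $\overline{T}_{a,b}(\mathcal{C})=n-k$.
\end{corollary}

The corresponding criterion in \cite[Corollary 3.3]{TF} is $S_{n-k}+R_{n-k}<1$.
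The term $R_{n-k}$ is described there as exponentially small, but in fact, taking $t=n-k$ above,
\[
R_{n-k}\geq1-c_{n-k}=1-\prod_{i=1}^{n-k}(1-2^{-i})\geq\frac12.
\]
Removing it can therefore change the bound.
For example, take the $[63,39,9]$ BCH code and $a=b=3$, so that $|E|=41727$,
\[
S_{24}=\frac{327\,|E|}{2^{24}}\approx0.81,\quad\text{and}\quad
S_{23}=\frac{302\,|E|}{2^{23}}\approx1.50.
\]
Corollary \ref{cor} gives the exact value $\overline{T}_{3,3}(\mathcal{C})=24$.
In contrast, $t+\lfloor S_t+R_t\rfloor\geq25$ for every $t$.
This is clear for $t\geq25$, and for $t=24$ it follows from $R_{24}\geq\frac12$.
For $t\leq23$, we have $R_t\geq24-t$ and $S_t\geq S_{23}>1$, since $f$ can only grow when fewer coordinates are counted.

\section{Concluding remarks}\label{sec:conclusion}
The Tsunoda--Fujiwara bound follows from a single average over the scalar multiples of one parity-check matrix.
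Gaussian coefficients play no part in the construction, and appear only because they occur in the statement of Theorem \ref{th:TF}.
In \cite{TF} the numbers $c_r$ are rank probabilities, whereas we never need that interpretation.
Their normalization is used only to obtain $R_t\geq n-k-t$, which is the case $b=0$ of Theorem \ref{th:TF} and so cannot be bypassed by any proof.

Like the original argument, ours gives no control over the density of the matrix, since multiplication by $\alpha$ need not preserve sparsity.
It thus says nothing about how many rows a low-density parity-check matrix needs in order to avoid small trapping sets.

\end{document}
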